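# Structural Hallucinations Come in Whole Numbers, and Fact-Checking Has an Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Undecidability shows that a language model must be wrong somewhere. We determine how often, for every task with one correct answer per prompt. Each such task has an index $\kappa\in\{1,2,\dots,\infty\}$. For any prescribed prompt frequencies, the best worst-case error after $n$ training examples and $q$ calls to a perfect fact-checker is
$$\Big(1-\frac{q+1}{\kappa}\Big)_+\times\Pr[\text{the prompt was not seen in training}]+O(1/n).$$
When $\kappa$ is finite, we also prove a structure theorem. Training narrows the answer to $\kappa$ candidates, and on suitable prompts the truth is computationally indistinguishable from independent uniform choices among $\kappa$ candidates. The computability-theoretic and statistical explanations of hallucination therefore describe the same obstruction. We give an example showing that this fails at infinite index. Every index occurs: the halting problem has index 1, and truth in arithmetic has index 2. We also determine what abstention and trained fact-checkers can achieve.

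## 1 Introduction

### 1.1 Background

Banerjee, Agarwal and Singla [1] call a hallucination *structural* if no architecture, dataset or fact-checking mechanism can remove it. They argue from undecidability that such errors have non-zero probability. This leaves three questions. How large is the probability? Which tasks keep it large as the training set grows? How much does each round of fact-checking remove?

We answer all three. The ground truth is a single fixed function, and the model may be designed for that function and carry any finite amount of knowledge about it. Uncomputability is then the only possible cause of error.

### 1.2 Two Explanations of Hallucination

**Undecidability.** Xu, Jain and Kankanhalli [2] use diagonalization to force infinitely many errors. Imamura [3] uses computable inseparability to limit what an error-free abstaining system can answer. Suzuki et al. [4] reply that, on any fixed prompt distribution, enough data makes errors improbable. Their bounds do not distinguish one ground truth from another.

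**Arbitrary facts.** Kalai and Vempala [5] and Kalai et al. [6] obtain rates governed by the probability of an unseen fact. They assume that the truth is random. In [6], each answer is drawn independently and uniformly from a set of candidates. Such bounds do not apply to a particular truth, such as that of arithmetic.

### 1.3 Earlier Tools and What We Take from Them

**Computable learning.** Lathrop [7] showed that halting can be learned from examples. We borrow the idea of reading a time limit off the data. Computable witnesses characterize computable learning of classes with finitely many labels [8, 9, 10]. Our certificates are related to these witnesses, and to the enumeration of candidate answer tuples in the theory of bounded queries [11, 12].

**List learning.** We use one-inclusion prediction [13], pseudocubes [14, 15, 16], and a recent theorem of Pabbaraju [17] that builds on Hanneke et al. [18]. For hypothesis classes and unrestricted learners, it is known that weak accuracy yields short lists [19]. The averaging in Lemma 1 is the standard lower-bound argument of this literature.

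**Hard cores.** Assertion 3 is in the spirit of Impagliazzo's hard-core lemma for Boolean circuits [20].

To our knowledge, the exact law for a single arbitrary function and the accompanying structure theorem are new. Neither assumes a hypothesis class, a bound on answer length, or that models halt.

## 2 Every Task Has a Whole-Number Hallucination Index

### 2.1 The Law

A **task** is a function $f:X\to\Sigma^*$ on a set of prompts $X\subseteq\Sigma^*$, where $\Sigma$ is a finite alphabet. Neither $f$ nor $X$ need be computable. Unless stated otherwise, $X$ is infinite. We write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$.

A **profile** is a sequence $p=(p_1,p_2,\dots)$ of non-negative numbers with sum 1. A distribution has profile $p$ if it gives probabilities $p_1,p_2,\dots$ to distinct prompts $x_1,x_2,\dots$. We call $i$ the *rank* of $x_i$.

A **model** is a probabilistic Turing machine. We draw $n+1$ independent prompts and give the model the first $n$ with their correct answers, followed by the last prompt $x$. The model errs unless it halts with $f(x)$. Abstention is treated separately in Section 3.3. The probability that $x$ was not seen in training is the expected *missing mass*
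$$\mu_n(p)=\sum_i p_i(1-p_i)^n .$$

An **$h$-assisted model** also receives a hint in $[h]$. The hint is any measurable function of the examples, the prompt and the model's coins, computable or not. The case $h=1$ is an unassisted model. Two other cases matter:

- Making $q$ calls to a perfect checker of proposed answers to $x$ is covered by $h=q+1$. The hint names the first accepted call, or says that there is none.
- Asking $b$ yes/no questions of any oracle is covered by $h=2^b$.

Let $E_n^h(f,p)$ be the infimum over $h$-assisted models of the supremum of the error probability over distributions with profile $p$.

> **Main Theorem.** For every task $f$ there are $\kappa\in\{1,2,\dots,\infty\}$ and $C<\infty$ such that, for all $n$, $h$ and $p$,
> $$\Big(1-\frac h\kappa\Big)_+\mu_n(p)\;\le\;E_n^h(f,p)\;\le\;\Big(1-\frac h\kappa\Big)_+\mu_n(p)+\frac{C}{n+1}.$$
> The upper bound is achieved by a model that does not depend on $n$ or $p$ and makes at most $h-1$ calls to a perfect checker.
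>
> If every $p_i$ is positive, there is a single distribution with profile $p$ on which, for every $h$, every $h$-assisted model satisfies
> $$\limsup_{n\to\infty}\frac{\Pr[\text{error after } n \text{ examples}]}{\mu_n(p)}\ge 1-\frac h\kappa .$$

Since $\sup_p\mu_n(p)=1$, the worst-case error that survives unlimited training is always one of
$$0,\ \tfrac12,\ \tfrac23,\ \tfrac34,\ \dots,\ 1 .$$
For example, if some model is 34% accurate on every distribution at one sample size, then another approaches at least 50%. Exactly $\kappa-1$ perfect checks are needed to remove the surviving error.

For Zipf frequencies $p_i\propto i^{-\alpha}$ with $\alpha>1$, the missing mass has order $n^{-1+1/\alpha}$. This dominates $1/n$, so the theorem gives the exact leading constant whenever $h<\kappa$.

### 2.2 Some Preliminaries

#### 2.2.1 Pseudocubes

Let $Q$ be a set of $m$-tuples. A *line of $Q$ in direction $i$* is a maximal non-empty subset whose members agree outside coordinate $i$. A **$k$-pseudocube** is a finite non-empty $Q$ all of whose lines have at least $k$ members. We use three properties.

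- **(P1)** A projection of a $k$-pseudocube onto some of its coordinates is a $k$-pseudocube.
- **(P2)** If $|S|=k$, the only $k$-pseudocube in $S^m$ is $S^m$.
- **(P3)** If $\mathbf u$ lies in a 2-pseudocube $Q$ and $I\subseteq[m]$, then some member of $Q$ differs from $\mathbf u$ exactly on $I$. In particular, $|Q|\ge2^m$.

The first is immediate. The other two follow by changing one coordinate at a time.

#### 2.2.2 Certificates and the Index

For a tuple $\mathbf x$ of prompts, let $f(\mathbf x)$ be the tuple of answers. A **$k$-certificate** for $f$ consists of an integer $m\ge1$ and an algorithm that, given an $m$-tuple $\mathbf x$, enumerates a set $W(\mathbf x)$ of $m$-tuples of strings. Whenever $\mathbf x$ consists of distinct prompts in $X$, we require that

1. $f(\mathbf x)\in W(\mathbf x)$, and
2. $W(\mathbf x)$ contains no $(k+1)$-pseudocube.

The **index** $\kappa(f)$ is the least $k\ge1$ for which a $k$-certificate exists, or $\infty$ if there is none. This is the $\kappa$ of the Main Theorem.

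A $k$-certificate is also a $(k+1)$-certificate. A task with $k$ possible answers has index at most $k$. A task with finitely many prompts has index 1.

#### 2.2.3 Selecting from Lines

We use the following result. It is Pabbaraju's density bound [17, Theorem 1] combined with the orientation lemma of [18], as described in [17, Section 2.2].

> **Selection Theorem.** Let $H$ be a finite set of tuples, no projection of which onto $m$ coordinates contains a $(k+1)$-pseudocube. Then one can select at most $k$ members from each line of $H$ so that every member of $H$ is passed over in at most $m-1$ of its lines.

#### 2.2.4 Rounding a Profile

Suppose we keep the prompts but replace $p$ by a profile at total variation distance $\delta$. The expectation of any $[0,1]$-valued function of the $n+1$ ranks and the coins then changes by at most $(n+1)\delta$. This applies in particular to $\mu_n$. Every profile is arbitrarily close to a rational profile supported on some $[N]$.

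## 3 The Law Is Exact: Claims and Proofs

### 3.1 Training Narrows the Answer to $\kappa$ Candidates

A model cannot tell when a certificate has finished enumerating. The training data tells it how long to wait.

> **Assertion 1.** Let $(m,W)$ be a $k$-certificate for a task $f$, possibly with finite domain. There is a *shortlist algorithm*, depending only on $k$, $m$ and $W$, that takes correctly labelled examples and any further string $x$, halts, and returns at most $k$ strings. For every finite $Z\subseteq X$ and all but at most $2m-1$ prompts $x\in Z$, the list computed from the answers on $Z\setminus\{x\}$ contains $f(x)$.

#### Proof

Let $W_t(\mathbf u)$ be the finite set enumerated within $t$ steps. Identify each set of $m$ prompts with its lexicographically increasing tuple. For finite $Z'\subseteq X$, let $\tau(Z')$ be the least $t\ge0$ such that $f(\mathbf u)\in W_t(\mathbf u)$ for every $m$-subset $\mathbf u$ of $Z'$.

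**Construction.** Let $Z$ consist of the distinct training prompts and the new string $x$. If $|Z|<m$, return the empty list. Otherwise:

1. Compute $t=\tau(Z\setminus\{x\})$ from the training answers.
2. Form the set
$$H=\{\mathbf y\in(\Sigma^*)^Z:\ \mathbf y|_{\mathbf u}\in W_t(\mathbf u)\text{ for every }m\text{-subset }\mathbf u\subseteq Z\}.$$
It is finite and computable, since every coordinate lies in some $\mathbf u$.
3. Select at most $k$ members from each line of $H$, minimizing the largest number of times that a member is passed over. Break ties by a rule depending only on $H$.
4. Take the line in direction $x$ that agrees with the training answers, and return the $x$-coordinates of its selected members. If there is no such line, return the empty list.

**Analysis.** Fix $Z\subseteq X$. The claim is trivial if $|Z|<m$. Otherwise choose an $m$-subset $\mathbf u^*$ with $\tau(\mathbf u^*)=\tau(Z)$.

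For every $x\in Z\setminus\mathbf u^*$, step 1 gives the same value $t=\tau(Z)$. All these runs therefore build the same $H$ and make the same selection. This $H$ contains $f|_Z$, and its projection onto any $m$-subset $\mathbf u$ lies in $W(\mathbf u)$. By the Selection Theorem, $f|_Z$ is passed over in at most $m-1$ lines. Together with the $m$ prompts in $\mathbf u^*$, this gives at most $2m-1$ failures. ∎

The $n+1$ sampled prompts are exchangeable, so for every distribution
$$\Pr[x\text{ is unseen and its shortlist misses }f(x)]\le\frac{2m-1}{n+1}.\tag{1}$$

### 3.2 No Model Improves on Guessing among $\kappa$ Candidates

> **Assertion 2.** Let $k\le\kappa(f)$ be a positive integer. Fix a machine $M$, numbers $h$, $n$ and $\varepsilon>0$, a profile $p$, and distinct prompts for the ranks $1,\dots,N_0$, where $N_0\ge0$. We can assign distinct new prompts to finitely many further ranks $N_0+1,\dots,N$ so that, however the assignment is completed and whatever the hint function,
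> $$\Pr[x\text{ is unseen, has rank}>N_0,\text{ and is answered correctly}]\le\frac hk\,\mu_n(p)+\varepsilon .$$

The idea is that a better model would itself supply a $(k-1)$-certificate.

**Lemma 1.** *Let $k\le\kappa(f)$. Let $\sigma_1,\dots,\sigma_m$ be non-negative functions of pairs $(\mathbf x,\mathbf y)$ of $m$-tuples, computably approximable from below. Let $a_1,\dots,a_m$ be rational. Suppose that $\sum_{y_i}\sigma_i(\mathbf x,\mathbf y)\le a_i$ whenever $\mathbf x$ and the other coordinates of $\mathbf y$ are fixed. Then, for every finite $F\subseteq X$, some tuple $\mathbf x$ of distinct prompts outside $F$ satisfies*
$$\sum_i\sigma_i(\mathbf x,f(\mathbf x))\le\frac1k\sum_i a_i .$$

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. For $\mathbf x$ avoiding $F$, enumerate
$$W(\mathbf x)=\Big\{\mathbf y:\sum_i\sigma_i(\mathbf x,\mathbf y)>\frac1k\sum_i a_i\Big\}.$$
A $k$-pseudocube $Q$ has at most $|Q|/k$ lines in direction $i$. Hence $\sum_{\mathbf y\in Q}\sigma_i(\mathbf x,\mathbf y)\le a_i|Q|/k$. Summing over $i$ shows that $Q\not\subseteq W(\mathbf x)$.

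For $\mathbf x$ meeting $F$, let $W(\mathbf x)$ consist of all $\mathbf y$ with $y_i=f(x_i)$ whenever $x_i\in F$. This uses only a finite table. The set has a constant coordinate, so it contains no $k$-pseudocube.

If the conclusion failed, $W$ would be a $(k-1)$-certificate, contradicting $k\le\kappa(f)$. ∎

#### Proof of Assertion 2

Choose $N>N_0$ and a rational profile $p'$ on $[N]$ within distance $\delta$ of $p$. Let $\mathbf x$ and $\mathbf y$ be proposed prompts and answers for the ranks $N_0+1,\dots,N$. The earlier ranks keep their prompts and true answers. Draw $n$ training ranks from $p'$ and label them accordingly. For $N_0<i\le N$, put
$$\sigma_i(\mathbf x,\mathbf y)=p'_i\sum_{c\in[h]}\Pr[\text{rank }i\text{ is not drawn, and }M\text{ with hint }c\text{ answers }y_i\text{ to }x_i].$$
When rank $i$ is not drawn, the input of $M$ does not involve $y_i$. Lemma 1 therefore applies with $a_i=hp'_i(1-p'_i)^n$ and with $F$ the set of earlier prompts.

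For the resulting $\mathbf x$, consider the event that the last prompt is unseen, has rank above $N_0$, and is answered correctly for at least one hint value. Under $p'$ its probability is at most $h\mu_n(p')/k$. By Section 2.2.4, its probability under $p$ is at most
$$h\mu_n(p)/k+(h+1)(n+1)\delta$$
for every completion of the assignment. Take $\delta$ small. ∎

#### Proof of the Main Theorem

**Lower bound.** Apply Assertion 2 with $N_0=0$. The error is at least $(1-h/k)\mu_n(p)-\varepsilon$. Let $\varepsilon\to0$, and take $k=\kappa$, or $k\to\infty$ if $\kappa=\infty$.

**Upper bound.** Answer seen prompts from memory. This suffices when $\kappa=\infty$. Otherwise, on an unseen prompt, pad the shortlist to exactly $\kappa$ distinct strings and shuffle it. Check the first $\min(h,\kappa)-1$ entries. Output the accepted entry if there is one, and otherwise the next entry. If the list contains the truth, this succeeds with probability $\min(1,h/\kappa)$. By (1), we may take $C=2m-1$.

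**One distribution for all models.** List all pairs $(M,h)$ so that each occurs infinitely often, and assign prompts in stages. At stage $j$, suppose that ranks $1,\dots,N_0$ have been assigned. Choose $n\ge j$ with
$$\sum_{i\le N_0}p_i(1-p_i)^n\le\mu_n(p)/j .$$
This is possible because some later $p_i$ is positive and smaller than all of $p_1,\dots,p_{N_0}$.

Apply Assertion 2 to the $j$-th pair with $\varepsilon=\mu_n(p)/j$ and $k=\min(\kappa,j)$. On the final distribution, its error at this $n$ is at least $(1-h/k-2/j)\mu_n(p)$. Let $j\to\infty$ along the stages devoted to that pair. ∎

### 3.3 At Finite Index, Structural Hallucinations Are Arbitrary Facts

The factor $1-1/\kappa$ is what we would see if the answers were random. We now show that the resemblance extends to every computable experiment.

A *menu* is an ordered list of $k$ distinct strings. A *test* is a probabilistic machine that may accept, reject or run forever.

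> **Assertion 3.** Let $\kappa(f)=k<\infty$. Let $\mathcal T$ be a finite non-empty family of tests, let $N\ge1$, and let $\varepsilon\in(0,1)$ be rational. For every integer $r>2\varepsilon^{-2}\ln(6|\mathcal T|/\varepsilon)$, there are $rN$ distinct prompts, each with a menu containing its correct answer, with the following property.
>
> Draw $N$ of these prompts at random without replacement. Show them to a test together with their menus, with one entry marked in each menu. For every test in $\mathcal T$, the acceptance probabilities in the following two cases differ by at most $\varepsilon$:
>
> - the true answers are marked;
> - the marks are independent and uniform.

The second case is the arbitrary-facts model of [6] with $k$ candidates per prompt. The family $\mathcal T$ may contain all programs of length at most $s$, with no limit on running time. In that case $O(N\varepsilon^{-2}(s+\log(2/\varepsilon)))$ prompts suffice.

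We first show that no algorithm can always rule out even one way of marking the menus.

**Lemma 2.** *Let $2\le k=\kappa(f)<\infty$ and $m\ge1$. Suppose that an algorithm, given $m$ prompts $\mathbf x$ and $m$ menus $\boldsymbol\Lambda$, enumerates a proper subset $V(\mathbf x,\boldsymbol\Lambda)$ of $[k]^m$. Then there are distinct prompts, and menus containing their answers, such that the vector of positions of the true answers lies outside $V(\mathbf x,\boldsymbol\Lambda)$.*

*Proof.* **Assumption.** The true position vector always lies in $V$.

Take any finite set of distinct prompts, each with a menu containing its answer. By (P2), $V$ is a $(k-1)$-certificate for the finite task that maps each pair of prompt and menu to the correct position. Let $B$ be the shortlist algorithm of $V$. It is the same algorithm for all these finite tasks.

Let $A$ be the shortlist algorithm of a $k$-certificate $(m_0,W)$ for $f$, with its lists padded to menus by a fixed rule.

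**Construction.** Given $2\ell$ prompts, an index $i$, and answers $y_j$ for all $j\ne i$, guess $y_i$ as follows.

1. Choose a uniformly random $\ell$-subset $S\subseteq[2\ell]\setminus\{i\}$.
2. Train $A$ on $S$ to obtain a menu $\Lambda_j$ for every $j\notin S$.
3. Train $B$ on those pairs $(x_j,\Lambda_j)$ with $j\notin S\cup\{i\}$ and $y_j\in\Lambda_j$, each labelled by the position of $y_j$.
4. Run $B$ on $(x_i,\Lambda_i)$. Choose a listed position uniformly, if there is one, and output that entry of $\Lambda_i$.

Suppose that the prompts are distinct, the answers are true, and $i$ is uniform. Given the set $S\cup\{i\}$, the index $i$ is uniform in it. Assertion 1 gives $\Pr[f(x_i)\notin\Lambda_i]\le2m_0/\ell$.

Given $S$, the menus are fixed and $i$ is uniform outside $S$. By Assertion 1 again, the probability that $f(x_i)\in\Lambda_i$ but $B$ misses its position is at most $2m/\ell$. The guess is therefore correct with probability at least
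$$\frac{1-2(m_0+m)/\ell}{k-1}.$$
For large $\ell$ this exceeds $1/k$, for every tuple of distinct prompts.

**Contradiction.** Apply Lemma 1 to $2\ell$-tuples, with $a_i=1$ and with $\sigma_i(\mathbf x,\mathbf y)$ the probability that the guess for index $i$ equals $y_i$. It gives a tuple on which the average success probability is at most $1/k$. ∎

#### Proof of Assertion 3

The case $k=1$ is trivial. Let $k\ge2$ and $m=rN$, and fix $m$ prompts and $m$ menus.

For $\mathbf z\in[k]^m$, let $A_{T,t}(\mathbf z)$ be the probability that the test $T$ accepts within $t$ steps when the marks are given by $\mathbf z$. Let $a_{T,t}$ be its average over uniform $\mathbf z$. Both are computable rationals, non-decreasing in $t$. We denote their limits by $t=\infty$. Enumerate
$$V=\{\mathbf z:\ |A_{T,t}(\mathbf z)-a_{T,t}|>\varepsilon\text{ for some }T\in\mathcal T\text{ and some finite }t\}.$$
We show that $V\ne[k]^m$.

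**Concentration at one time.** We use Hoeffding's blocking argument [21]. Fix $T$ and $t\le\infty$. Cut an ordering $\pi$ of $[m]$ into $r$ blocks of length $N$. Let $A^\pi(\mathbf z)$ be the mean acceptance probability over these blocks. Then $A_{T,t}$ is the average of $A^\pi$ over all $\pi$.

For fixed $\pi$ and uniform $\mathbf z$, the variable $A^\pi$ is a mean of $r$ independent $[0,1]$-valued variables. Jensen's inequality and Hoeffding's lemma give
$$\mathbb E\,e^{\lambda(A_{T,t}-a_{T,t})}\le e^{\lambda^2/(8r)}\qquad(\lambda\in\mathbb R).$$
So a deviation of more than $\varepsilon/2$ in a given direction has probability at most $e^{-\varepsilon^2r/2}$.

**Concentration at all times.** For each $T$, divide the times into at most $\lceil2/\varepsilon\rceil\le3/\varepsilon$ intervals, on each of which $a_{T,t}$ varies by at most $\varepsilon/2$. Let such an interval have first element $t_0$ and supremum $t_1\le\infty$.

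By monotonicity, an upward deviation above $\varepsilon$ within the interval forces one above $\varepsilon/2$ at $t_1$. A downward deviation above $\varepsilon$ forces one above $\varepsilon/2$ at $t_0$. Hence
$$\Pr[\mathbf z\in V]\le\frac{6|\mathcal T|}{\varepsilon}\,e^{-\varepsilon^2r/2}<1 .$$

**Conclusion.** Lemma 2 gives prompts and menus whose true position vector lies outside $V$. Letting $t\to\infty$ proves the claim. ∎

#### Abstention

Now allow an unassisted model to abstain. Call it *wrong* only if it outputs an incorrect answer.

**Corollary.** *If $\kappa=\kappa(f)$ is finite, then for every model, $n$, $p$ and $\varepsilon>0$, some distribution with profile $p$ satisfies*
$$\Pr[\text{unseen and wrong}]\ge(\kappa-1)\Pr[\text{unseen and correct}]-\varepsilon .$$
*If $\kappa=\infty$, some such distribution satisfies $\Pr[\text{unseen and correct}]\le\varepsilon$.*

*Proof.* The infinite case follows from Assertion 2. In the finite case, Section 2.2.4 lets us assume that $p$ is rational and supported on $[N]$.

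Define two tests. Each treats the $N$ displayed prompts as ranks $1,\dots,N$, treats the marks as their answers, and simulates the training experiment. The first accepts on "unseen and correct", and the second on "unseen and wrong".

With random marks, the mark of an unseen prompt is uniform on its menu even after conditioning on the model's output. The second acceptance probability is then at least $\kappa-1$ times the first. By Assertion 3, the same inequality holds for the true marks, up to an arbitrarily small error, on average over the $N$ displayed prompts. Some choice of these prompts does at least as well as the average. ∎

Abstention therefore cannot guarantee a precision that exceeds $1/\kappa$ by a fixed margin on a fixed positive share of unseen prompts.

### 3.4 A Trained Fact-Checker Fails Whenever It Is Needed

The Main Theorem assumes a perfect checker. The authors of [1] argue that a checker which is itself a model inherits the weakness it is meant to repair. We prove this. Let $c_f$ be the yes/no task that asks, given $x\in X$ and a string $y$, whether $f(x)=y$.

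> **Assertion 4.** If $\kappa(f)\ge2$, then $\kappa(c_f)=2$.

By the Main Theorem, a checker trained on correctly labelled true and false claims then has worst-case error at least $\mu_n(p)/2$. Memorizing the training set and flipping a coin on everything else does equally well.

#### Proof

We give an effective form of the comparison between the DS and graph dimensions [14].

**Assumption.** Let $(m,W)$ be a 1-certificate for $c_f$.

**Reduction.** Write $\|\mathbf y\|$ for the length of the longest string in $\mathbf y$. Enumerate $\mathbf y$ into $W'(\mathbf x)$ once we have verified, for each of the finitely many $\mathbf u$ with $\|\mathbf u\|\le\|\mathbf y\|$, that
$$\big(\mathbf 1[u_i=y_i]\big)_{i\le m}\in W\big((x_1,u_1),\dots,(x_m,u_m)\big).$$
For distinct prompts $\mathbf x$, the set $W'(\mathbf x)$ contains $f(\mathbf x)$.

Suppose that it also contains a 2-pseudocube $Q$. Choose $\mathbf u\in Q$ with $\|\mathbf u\|$ least. The displayed condition then holds for this $\mathbf u$ and every $\mathbf y\in Q$. By (P3), the set on its right contains all of $\{0,1\}^m$, which is impossible for a 1-certificate.

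**Contradiction.** Thus $W'$ is a 1-certificate for $f$, although $\kappa(f)\ge2$. ∎

### 3.5 With Finitely Many Answers, Every Scoring Rule Obeys the Same Kind of Law

In [1], the size of a hallucination is measured by edit distance. We can handle any such measure when the answer set is finite.

Let $f$ take values in a finite set $Y$, and let $\mathcal A$ be a finite set of responses. Let $L:\mathcal A\times Y\to[0,1]$ be a rational loss such that each $y$ has a response of loss 0. Failing to return a response costs 1.

For $S\subseteq Y$, let $f_S$ be the restriction of $f$ to $f^{-1}(S)$. Call a non-empty $S$ *unresolved* if $\kappa(f_S)=|S|$. Every singleton is unresolved. Put
$$v(S)=\min_\rho\max_{y\in S}\mathbb E_{a\sim\rho}L(a,y),\qquad v=\max_{S\text{ unresolved}}v(S),$$
where $\rho$ ranges over distributions on $\mathcal A$. These finite games have rational values and rational optimal strategies.

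> **Assertion 5.** There is a constant $C$ such that, for all $n$ and $p$, the optimal worst-case expected loss lies between $v\mu_n(p)$ and $v\mu_n(p)+C/(n+1)$.

This covers normalized edit distance and priced abstention. It also covers several acceptable responses per prompt, provided that the label $f(x)$ lists them.

#### Proof

**Upper bound.** On a seen prompt, give a response of loss 0. On an unseen prompt, start with $S=Y$. While $S$ is non-empty and not unresolved, run the shortlist algorithm of an $(|S|-1)$-certificate for $f_S$, using the training examples with labels in $S$. Replace $S$ by its intersection with the resulting list. Each round shrinks $S$. At the end, play an optimal $\rho$ for $S$, or any response if $S$ is empty.

The truth is lost only if, for some $S\ni f(x)$, the shortlist for $f_S$ misses it. By Assertion 1 and exchangeability, each of the finitely many sets $S$ contributes probability $O(1/(n+1))$. If the truth is kept, the expected loss is at most $v$.

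**Lower bound.** We may assume that $v>0$ and that $p$ is rational on $[N]$. Fix a model and an unresolved $S$ with $v(S)=v$. Then $|S|\ge2$.

Let $R(\mathbf x,\mathbf y)$ be the model's expected loss when the ranks carry prompts $\mathbf x$ and answers $\mathbf y$. It is computably approximable from above, so we can enumerate
$$W(\mathbf x)=\{\mathbf y\in S^N:R(\mathbf x,\mathbf y)<v\mu_n(p)\}.$$
By the minimax theorem, some distribution $\nu$ on $S$ gives every response expected loss at least $v$. The average of $R(\mathbf x,\mathbf y)$ over $\mathbf y\sim\nu^N$ is therefore at least $v\mu_n(p)$. Hence $W(\mathbf x)\ne S^N$, and by (P2) it contains no $|S|$-pseudocube.

Since $f_S$ has no $(|S|-1)$-certificate, some tuple of distinct prompts in $f^{-1}(S)$ has $f(\mathbf x)\notin W(\mathbf x)$. On these prompts the loss is at least $v\mu_n(p)$. ∎

## 4 Illustration

| Task | Index | Worst-case error as $n\to\infty$ |
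|---|---|---|
| Halting, acceptance, emptiness | 1 | 0 |
| Does this machine accept only $w$? | 1 | 0 |
| Do these two programs agree on all inputs? | 2 | 1/2 |
| Is this sentence of arithmetic true? | 2 | 1/2 |
| How many strings does this machine accept? | 2 | 1/2 |
| How many of these programs are total, modulo $k$? | $k$ | $1-1/k$ |
| How many of these programs are total? | $\infty$ | 1 |

### 4.1 Undecidable Tasks of Index 1

Suppose that $f(x)$ is the limit of a computable sequence of guesses that changes at most $c$ times. Let $W(\mathbf x)$ consist of the tuples of simultaneous guesses. It has at most $cm+1$ members. By (P3), it is a 1-certificate as soon as $cm+1<2^m$.

Halting, acceptance and emptiness have $c=1$. The language used in [1] for both retrieval and intent classification, "$M$ accepts only $w$", has $c=2$. Taking $m=3$, all these tasks can be learned with error at most $5/(n+1)$ on every distribution.

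### 4.2 Every Index Occurs

Fix $k\ge2$ and define $g_k:\mathbb N\to\{0,\dots,k-1\}$ as follows. Give each pair $(m,W)$ its own block $\mathbf x$ of $m$ inputs. If some tuple in $\{0,\dots,k-1\}^m$ is missing from $W(\mathbf x)$, let $g_k(\mathbf x)$ be the first such tuple. Otherwise use zeros. In both cases $(m,W)$ fails to be a $(k-1)$-certificate, so $\kappa(g_k)=k$.

The function $g_k$ is computable from the halting problem. Each statement $g_k(x)\ge j$ is therefore $\Pi^0_2$, and so is equivalent to the totality of a program $e(x,j)$. By padding, we may take $e$ computable and injective. The number of total programs among $e(x,1),\dots,e(x,k-1)$ is then $g_k(x)$.

Certificates pull back along injective computable reductions, which proves the last two rows of the table. The same argument with $g_2$ gives index 2 for program equivalence, arithmetic truth, and the question whether a machine accepts infinitely many strings.

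### 4.3 Infinitely Many Answers, but Index 2

Let $f(x)\in\mathbb N\cup\{\infty\}$ be the number of strings that machine $x$ accepts. Let $c_t(x)$ be the number found in $t$ steps of a search. Take $m=2$ and
$$W(x_1,x_2)=\bigcup_t\ \{c_t(x_1),\infty\}\times\{c_t(x_2),\infty\}.$$
This set contains the truth. If it contained a 3-pseudocube, the members with both entries finite would form a 2-pseudocube lying on a coordinatewise increasing chain. Its largest member would have two incomparable neighbours, which is impossible. So $\kappa(f)\le2$.

A model for $f$ also predicts whether the count is infinite. The Main Theorem and Section 4.2 therefore exclude index 1.

### 4.4 At Infinite Index, a Different Kind of Hallucination Appears

**Proposition.** *There is a task of infinite index whose two-option multiple-choice version has index 1. For this task, the conclusion of Assertion 3 fails for every menu size $k\ge2$.*

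A model can thus learn to choose the right answer over any single decoy, while no model can produce the answer with better worst-case accuracy than memorization.

*Proof.* Brukhim et al. [15, Theorem 2] construct a class of Natarajan dimension 1 and infinite DS dimension. Consequently, for every $d$ there is a 2-pseudocube $Q_d$ of $d$-tuples such that no projection onto two coordinates contains a product of two 2-element sets. Exhaustive search computes such a $Q_d$ from $d$.

For a choice of points $\mathbf y^d\in Q_d$, define
$$f(d,i)=(\mathbf y^1,\dots,\mathbf y^{d-1},y^d_i)\qquad(1\le i\le d).$$
Give each pair $(m,W)$ its own level $d\ge m$, and choose the points in order of level. Once the earlier points are fixed, the possible answers to $\mathbf x=((d,1),\dots,(d,m))$ form a 2-pseudocube, by (P1). If $W(\mathbf x)$ contains this pseudocube, then $W$ is not a 1-certificate. Otherwise choose $\mathbf y^d$ so that $f(\mathbf x)\notin W(\mathbf x)$. Hence $\kappa(f)\ge2$.

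Call two claims $(x,a)$ and $(x',a')$ *compatible* if some choice of points makes both true. Compatibility is decidable. If $a\ne b$ and $a'\ne b'$, the four answer pairs in $\{a,b\}\times\{a',b'\}$ cannot all be compatible:

- If the prompts are equal or lie on different levels, one answer determines the other.
- If they are distinct prompts on level $d$, four compatible pairs would give a forbidden product in a projection of $Q_d$.

The multiple-choice task asks for $f(x)$, given $x$ and two options that include it. By (P3), listing the compatible pairs of options is a 1-certificate for this task, with $m=2$.

Finally, take $N=2$ and the test that accepts compatible marks. It accepts true marks with probability 1. It accepts random marks from menus of size $k\ge2$ with probability at most $1-1/k^2$. The conclusion of Assertion 3 therefore fails for every such $k$, which forces $\kappa(f)=\infty$. ∎

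## 5 Concluding Remarks

### 5.1 The Law Extends to Stronger and Weaker Machines

**Oracle machines.** Every proof in Section 3 remains valid when models, tests and certificates all have unlimited access to a fixed oracle. The index may fall, but it is still a whole number or infinite. Relativizing Section 4.2 shows that arithmetic truth keeps index 2 over every arithmetical oracle.

**Machines with a time budget.** Call a model *clocked* if it halts on every input and every coin sequence, including inputs with false training labels. Let $\kappa^*(f)$ be the index defined using only certificates for which $\mathbf y\in W(\mathbf x)$ is decidable. For unassisted clocked models, the Main Theorem holds with $\kappa^*$ in place of $\kappa$.

For the lower bound, a clocked model has computable rational output probabilities. The set built in Lemma 1 is then decidable.

For the upper bound, let $\tau(Z')$ be the greatest length of an answer on $Z'$. Let $W_t(\mathbf u)$ consist of the members of $W(\mathbf u)$ whose entries have length at most $t$. The shortlist algorithm now always halts, and its analysis is unchanged. A bounded number of coins makes the final choice uniform to within $1/(n+1)$.

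The halting problem has $\kappa^*=2$, by a classical argument. Given a decidable 1-certificate $(m,W)$, the recursion theorem supplies distinct programs $x_1,\dots,x_m$ that each compute the first $\mathbf y\in\{0,1\}^m\setminus W(\mathbf x)$, where $x_i$ then halts exactly when $y_i=1$. Their true answers lie outside $W(\mathbf x)$, a contradiction.

Halting questions therefore force worst-case error $\mu_n(p)/2$ on every model with a computable time budget. Without such a budget they force only $O(1/n)$.

### 5.2 The Verdict

The structural hallucination proposed in [1] exists, and one number determines its size. At index 1, training removes it at rate $O(1/n)$, even for undecidable tasks. At finite index $\kappa\ge2$, it behaves like ignorance of arbitrary facts with $\kappa$ candidates, and $\kappa-1$ perfect checks are necessary and sufficient to remove it. At infinite index, no fixed number of checks improves on memorization.

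These are worst-case statements about which prompts carry the given frequencies. They do not say that everyday prompts are hard. The optimal models need not be efficient, and the constant $C$ depends on the task.

### 5.3 Future Work

1. Find the corresponding law when a prompt has infinitely many acceptable answers and training shows only one of them.
2. Determine whether the $O(1/n)$ remainder can be achieved in a polynomial-time version of the theory.
3. Find a structure theorem for infinite index that accounts for the example in Section 4.4.
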